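# A square-root law for the capacity efficiency of p-cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much spare capacity p-cycles need in the worst case, compared with mesh (link) restoration. Capacities are continuous and edges fail one at a time. Suppose that mesh restoration protects an $n$-node network with redundancy (spare cost over working cost) $\mu\le 1$, and that no restoration flow sends more than a $1/r$ fraction of its value through any intermediate node. We prove that simple p-cycles then protect the same routing with redundancy $O((\sqrt\mu+1/r)\log^8 n)$, for all topologies, loads and costs. Such cycles can be found in expected polynomial time.

Both terms are necessary. There are instances with $O(r^4/\mu)$ nodes that require redundancy $\Omega(\sqrt\mu+1/r)$, even if routing and p-cycles are optimized jointly. For uniformly loaded $k$-connected networks, the worst-case redundancy of p-cycles is $k^{-1/2}$ up to a factor polylogarithmic in $n$, whereas mesh restoration needs at most $1/(k-1)$. If all edges have the same cost, the two spare capacities are within a factor $O(\log^5 n)$ in every network.

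*Keywords:* Survivable network design; p-cycles; Mesh restoration; Chords; Worst-case analysis

## 1. Introduction

Given a network with routed demands, the spare capacity problem is to reserve capacity of minimum cost so that the flow on any failed edge can be sent around it. *Mesh restoration* allows this flow to take arbitrary detours. A *p-cycle* is a cycle that is configured in advance and protects its own edges and its chords. Grover and Stamatelakis [10] proposed p-cycles as a way to combine the speed of rings with the capacity of a mesh.

The evidence for the capacity half of this claim comes from experiments and from favorable topologies. Stamatelakis and Grover [18] analyze the protection that a single preconfigured pattern can provide, and Sack and Grover [16] study Hamiltonian p-cycles. Rajan and Atamtürk [15] introduce the model SNP, which optimizes routing and directed p-cycles together. They find its capacity close to that of global rerouting (GNP) in computations, and show that its pricing problem is $\mathcal{NP}$-hard. Atamtürk and Rajan [1] prove that SNP and GNP require the same minimum capacity across any one partition of the nodes of a complete graph. Because of the chords, the relative overhead of this requirement vanishes as the number of crossing edges and the demand grow.

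A single partition does not show whether one family of *simple* cycles can be efficient everywhere at once. Chekuri et al. [3] give approximation algorithms for backup capacity, but their detours need not be parts of common cycles. We are not aware of an earlier general bound under which the redundancy of simple p-cycles is small whenever that of mesh restoration is.

The closest results are in extremal graph theory. Chen et al. [5] ask how many edges force a cycle with as many chords as nodes. Draganić et al. [8] show that $n\log^8 n$ edges suffice, and Draganić and Girão [7] obtain almost linearly many chords from constant minimum degree. Wang [19] determines the threshold, which is superlinear by a factor of inverse-Ackermann type. These results produce one unweighted cycle somewhere in a dense graph. Protection requires covering prescribed edges, which may be sparse and expensive, by cycles that run mostly on other edges.

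Here we determine the worst-case redundancy of p-cycles, up to a polylogarithmic factor, in terms of the redundancy and node diversity of mesh restoration. Section 2 states the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists open questions.

### Notations and assumptions

Let $G=(N,E)$ be a simple undirected graph with $n\ge3$ nodes. Throughout,
$$\ell:=\lceil\log_2 n\rceil,\qquad D:=160\ell^2 .$$
Edge $[ij]$ has the two arcs $(ij)$ and $(ji)$, and its capacity is available on each of them. A unit of capacity on $e$ costs $h_e\ge0$, which we also call the *length* of $e$. There are no flow costs.

Capacities are continuous. Rounding them up adds less than one unit per edge, and our lower bounds also hold for integral capacities. Paths and cycles are simple, and "disjoint" means node-disjoint. As in [1], $v\langle H\rangle:=\sum_{i\in H}v_i$. All implied constants are absolute, and data are rational in algorithmic statements.

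## 2. Survivability with p-cycles and with mesh restoration

### 2.1. Mathematical formulation

Let $y_{ij}$ be the total flow that a routing of the demands puts on arc $(ij)$. For a directed cycle $c$ with at least three arcs, let $\alpha^c$ and $\rho^c$ indicate its arcs and its chords. The model SNP [1,15] minimizes $h\cdot x$ over routings $y$ and reservations $z\ge0$ subject to
$$y_{ij}\le\sum_c(\rho^c_{[ij]}+\alpha^c_{ji})z_c, \tag{1}$$
$$y_{ij}+\sum_c\alpha^c_{ij}z_c\le x_{[ij]} \tag{2}$$
for all arcs $(ij)$. The *load* of a routing is $w_{[ij]}:=\max\{y_{ij},y_{ji}\}$.

**Definition 1.** A cycle *covers* an edge if it contains both ends of the edge. Weights $z\ge0$ on undirected cycles form a *cover* of $w\in\mathbb R^E_+$ if the cycles covering each edge $e$ have total weight at least $w_e$. The *slack* of the cover is $\sigma_f:=\sum_{c\ni f}z_c$.

Reserving $z_c$ on both orientations of each cycle of a cover satisfies (1) and (2) with $x=w+\sigma$.

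**Definition 2.** Let $r\ge1$. A vector $s\in\mathbb R^E_+$ is an *$r$-diverse protection* of $w$ if, for every edge $e$, there is a flow of value $w_e$ between the ends of $e$ in $G-e$ that sends at most $s_f$ along each edge $f$ and at most $w_e/r$ through each other node.

Ordinary mesh restoration is the case $r=1$. A cheapest $r$-diverse protection is the solution of a linear program of polynomial size. The *redundancy* of $s$ is $h\cdot s/h\cdot w$, and that of a cover is $h\cdot\sigma/h\cdot w$.

### 2.2. Comparison of the two models

**Theorem 1.** *There is a constant $C$ with the following property. If $s$ is an $r$-diverse protection of $w$ and $1\le t\le r$, then $w$ has a cover with*
$$\sigma_f\le C\ell^8\,(t\,s_f+w_f/t)\qquad\text{for all }f\in E. \tag{3}$$
*For given costs $h$, a cover with $h\cdot\sigma\le C\ell^8(t\,h\cdot s+h\cdot w/t)$ can be found in expected polynomial time.*

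Taking $t=\min\{r,\mu^{-1/2}\}$ gives the square-root law.

**Corollary 1.** *If $w$ has an $r$-diverse protection of redundancy at most $\mu\in(0,1]$, then it has a cover of redundancy $O((\sqrt\mu+1/r)\ell^8)$.*

Both terms are needed, even when the routing may be changed.

**Theorem 2.** *For every $\mu\in(0,1]$ and integer $r\ge1$ there is an instance with $O(r^4/\mu)$ nodes with the following properties. An optimal unprotected design $w$ has an $r$-diverse protection of redundancy at most $\mu$, but every solution of SNP satisfies*
$$h\cdot x\ge\Big(1+\max\Big\{\frac{\sqrt\mu}{12},\frac1{2r}\Big\}\Big)\,h\cdot w .$$

**Corollary 2.** *Let $k\ge2$, and put unit flow on every arc of a $k$-connected graph. Mesh restoration needs spare capacity at most $1/(k-1)$ on each arc, and p-cycles need at most $O(\ell^8/\sqrt k)$. On some $k$-connected graph with $O(k^5)$ nodes, p-cycles need $\Omega(1/\sqrt k)$ on some arc.*

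A polynomial gap in total cost requires unequal edge costs.

**Theorem 3.** *If $s$ is a $1$-diverse protection of $w$, then a cover of $w$ with $\sigma\langle E\rangle=O(\ell^5)\,s\langle E\rangle$ can be found in expected polynomial time.*

**Remark 1** (*Necessity*). The logarithmic factors in Theorems 1 and 3 cannot be replaced by constants. Wang [19] constructs graphs of arbitrarily large average degree in which every cycle has fewer chords than nodes. Average degree $4k$ forces a $k$-connected subgraph [12], so there are $k$-connected graphs of this kind for every $k$. With unit loads, every cover of such a graph has total slack at least $|E|/2$, whereas mesh restoration needs at most $|E|/(k-1)$.

## 3. Upper bounds

The idea is to group the ends of the loaded edges into disjoint regions, in each of which any $\Delta$ ends lie on one short path. A few loaded edges then join such paths into a cycle, and many others become chords. Up to logarithms, the paths cost $\Delta\,h\cdot s$ and the joining edges cost $h\cdot w/\Delta$.

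For small $t$ we do not need chords.

**Lemma 1** ([17]). *A vector $v\in\mathbb R_+^E$ is a non-negative combination of cycles if and only if $v_e\le v\langle B\setminus e\rangle$ for every cut $B$ and every $e\in B$.*

**Proposition 1.** *If $s$ is a $1$-diverse protection of $w$, then $w$ has a cover with $\sigma\le w+s$.*

**Proof.** Decompose the restoration flow of $e$ into paths and close each path with $e$. This gives a combination of cycles $v^e$ with $v^e_e=w_e$ and $v^e_f\le s_f$ for $f\ne e$. The inequalities of Lemma 1 are preserved by coordinatewise maxima. Hence $v=\max_e v^e$ is a combination of cycles, and $w\le v\le w+s$. ■

### 3.1. Paths through prescribed nodes

In Sections 3.1–3.3 the underlying graph is any graph with non-negative edge lengths $h$. It may have more than $n$ nodes.

**Definition 3.** Distinct nodes $x,y$ are *$(\kappa,\Lambda)$-close* if some random $x$–$y$ path has expected length at most $\Lambda$ and contains each other node with probability at most $1/\kappa$.

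A *marked forest* is a union of disjoint paths with a set of marked nodes that includes the ends of all the paths. A *segment* is the subpath between two consecutive marked nodes, ends included. The next two lemmas are weighted forms of the fan argument of Dirac [6].

**Lemma 2.** *Let $S$ be a segment of a marked forest $F$, and let $x\notin F$. Suppose a random path from $x$ to $S$ has length at most $\Lambda$, meets $F$ only in its last node, and contains each node other than $x$ with probability at most $1/2$. Then $x$ can be inserted into $S$, at extra length at most $2\Lambda$, so that $F$ remains a marked forest and loses no marked node.*

**Proof.** Twice the distribution is a flow of value two from $x$ to $S$ that respects unit node capacities and costs at most $2\Lambda$. An integral minimum cost flow on the same arcs gives two paths that share only $x$. Substitute them for the part of $S$ between their ends. ■

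**Lemma 3.** *If every two nodes of a non-empty set $Y$ are $(4|Y|,\Lambda)$-close, then $Y$ lies on a path of length at most $4|Y|\Lambda$ whose ends are in $Y$.*

**Proof.** Grow a path $R$ from one node of $Y$, marking the nodes of $Y$ on it. Let $x\in Y\setminus R$ and let $y$ be an end of $R$. The random $x$–$y$ path has length at most $2\Lambda$ with probability at least $1/2$. If one of these short outcomes meets $R$ only in $y$, append it to $R$.

Otherwise stop each short outcome at its first node on $R$, which is not $y$. There are fewer than $|Y|$ segments, so one of them receives probability at least $1/(2|Y|)$. Conditioned on this event, each node other than $x$ is used with probability at most $1/2$. Lemma 2 inserts $x$ at extra length at most $4\Lambda$. ■

### 3.2. Fan systems

**Definition 4.** Let $L>0$. An *$(r,L,P)$-fan system* on a non-empty set $X$ of at most $n$ *terminals* gives each $x\in X$ a random path $Q_x$, called its *leg*. The leg starts at $x$, has length at most $L$, and contains each other node with probability at most $1/r$. In addition, there must be node weights $\nu\ge0$ of total at most $P$ such that
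$$\Pr[Q_x\subseteq A]\le\nu\langle A\rangle\qquad\text{for every terminal }x\text{ and node set }A. \tag{4}$$

Condition (4) limits the number of disjoint regions that can each contain most of the leg distribution of a terminal. Conditioning every leg on an event of probability at least $1/2$ gives an $(r/2,L,2P)$-fan system.

The following decomposition uses region growing [11] and is in the spirit of well-linked decompositions [4].

**Proposition 2.** *Consider an $(r,L,P)$-fan system with positive integer terminal weights $a$, where $a\langle X\rangle\le n^2$. Let $\kappa\ge1$ and $r\ge4\kappa D\ell$. Then there are $k\le4P$ disjoint node sets $V_i$, non-empty sets $X_i\subseteq X\cap V_i$, and a set $Z\subseteq X\setminus\bigcup X_i$ with $|Z|\le4\kappa DP$, such that*

*(a) $Z\cup\bigcup X_i$ has weight at least $\frac34a\langle X\rangle$;*

*(b) every two nodes of $X_i$ are $(\kappa,DL)$-close in the subgraph induced by $V_i$;*

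*(c) $\bigcup X_i$ has an $(r/2,L,4P)$-fan system in which the legs of $X_i$ lie in $V_i$.*

**Proof.** We maintain a partition of the nodes and a set of *active* terminals, with at least one in each part. Initially there is one part and all terminals are active. Outcomes of a leg may be shortened or *killed*. The surviving outcomes for an active terminal will lie in its part. We increase $\nu$ so that, for active $u$,
$$\Pr[Q_u\text{ survives and }Q_u\subseteq A]\le\nu\langle A\rangle\qquad\text{for all }A. \tag{5}$$

Suppose active terminals $x,y$ in a part $V$ are not $(\kappa,DL)$-close within $V$. By the minimax theorem there are non-negative numbers $\beta_0$ and $\beta_v$, $v\in V\setminus\{x,y\}$, with sum one, such that every $x$–$y$ path $R$ in $V$ satisfies
$$\beta_0\frac{h\langle R\rangle}{DL}+\kappa\sum_{v\in R\setminus\{x,y\}}\beta_v>1 .$$
Put $\zeta_v=\kappa D\beta_v$ on $V\setminus\{x,y\}$ and $\zeta_v=0$ elsewhere. The total of $\zeta$ is at most $\kappa D$. Measure a path $R$ in $V$ by $h\langle R\rangle/L+\zeta\langle R\rangle$, counting both end nodes. The distance between $x$ and $y$ then exceeds $D$.

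The balls of radius $D/2$ around $x$ and $y$ are disjoint. By symmetry, assume that the first holds at most half of the active weight of $V$. Let $d(v)$ be the distance from $x$, and let $g(\theta)$ be the active weight in $V$ with $d\le\theta$. For some $\theta\in\{0,5,\dots,D/2-5\}$,
$$g(\theta+5)\le\Big(1+\frac1{8\ell}\Big)g(\theta). \tag{6}$$
Otherwise $g(0)\ge1$ would give $g(D/2)>(1+1/(8\ell))^{16\ell^2}\ge n^2$.

Split $V$ into $V'=\{v:d(v)\le\theta+2\}$ and $V\setminus V'$, and treat each active $u\in V$ as follows.

*Case 1: $d(u)\le\theta$.* Kill the outcomes of $Q_u$ that leave $V'$. Each has $\zeta\langle Q_u\setminus u\rangle>1$, so their total probability is at most $\kappa D/r$.

*Case 2: $\theta<d(u)\le\theta+5$.* Deactivate $u$.

*Case 3: $d(u)>\theta+5$ and $\zeta_u>1$.* Deactivate $u$ and put it in $Z$. This affects at most $\kappa D$ terminals.

*Case 4: $d(u)>\theta+5$ and $\zeta_u\le1$.* Stop each surviving outcome that enters $V'$ just before it does so. The shortened leg satisfies
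$$\theta+5<d(u)\le(\theta+2)+1+\zeta_u+\zeta\langle Q_u\setminus u\rangle,$$
so $\zeta\langle Q_u\setminus u\rangle>1$. By Markov's inequality, the probability that the leg is shortened in this step and then lies in $A$ is at most $\zeta\langle A\rangle/r$.

Adding $\zeta/r$ to $\nu$ therefore preserves (5). Both $x$ and $y$ stay active, in different parts, so the process ends. Let $V_1,\dots,V_k$ be the final parts and $X_i$ their active terminals. Then (b) holds.

Whenever a terminal is in Case 1, the active weight of its part at least halves. This happens at most $2\ell$ times. By (6), the weight lost in Case 2 is at most $2\ell\,a\langle X\rangle/(8\ell)$, which proves (a). Also, each leg is killed with probability at most $2\ell\kappa D/r\le1/2$. Hence $\nu\langle V_i\rangle\ge1/2$ by (5), and
$$k/2\le\sum_i\nu\langle V_i\rangle\le P+k\kappa D/r\le P+k/4 .$$
Thus $k\le4P$ and $|Z|\le4\kappa DP$, and the total of $\nu$ is at most $2P$. Conditioning on survival proves (c). ■

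### 3.3. Routers

For large $\kappa$, the exceptional set $Z$ may contain most of the terminals. The next proposition removes this obstacle. Its bound on the number of regions does not depend on $\Delta$, which is what yields the exponent $1/2$.

**Definition 5.** Fix $L$ and a positive integer $\Delta$. A *router* is a node set $V'$ with a non-empty set $X'\subseteq V'$ of terminals that it *serves*. Every set of at most $\Delta$ nodes of $X'$ must lie on a path in $V'$ of length at most $8\Delta DL$.

**Proposition 3.** *If $X$ has an $(r,L,P)$-fan system with $r\ge2^{10}\Delta D^2$, then there are $O(DP)$ disjoint routers that together serve at least $|X|/4$ terminals.*

**Proof.** Let $m=\lfloor|X|/(512DP)\rfloor$. In this proof, Proposition 2 is applied with unit weights. Its condition on $r$ holds in each application.

If $m\le1$, make every terminal a one-node router. If $m\ge\Delta$, apply Proposition 2 with $\kappa=4\Delta$. Then $|Z|\le|X|/32$, and the pairs $(V_i,X_i)$ are routers by Lemma 3.

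Now let $2\le m<\Delta$, and note that $|X|/m=O(DP)$. Starting from the empty forest, we grow a marked forest $F$ with marked set $Y\subseteq X$. Every component will have at least $m$ marked nodes, and $h\langle F\rangle\le4DL|Y|$. A terminal outside $F$ is *free* if its leg avoids $F$ with probability at least $1/2$. Apply the following steps as long as possible.

1. If an unmarked terminal lies on $F$, mark it.

2. If the leg of a terminal $x\notin F$ first meets $F$ in one particular segment with probability at least $2/r$, condition on this event. Insert $x$ by Lemma 2, at extra length at most $2L$, and mark it.

3. If at least $|X|/4$ terminals are free, they have an $(r/2,L,2P)$-fan system in the graph with $F$ deleted. Apply Proposition 2 with $\kappa=4m$. Since $|Z|\le32mDP\le|X|/16$, the at most $8P$ sets $X_i$ contain at least $|X|/8$ terminals. One of them has at least $m$. By Lemma 3, $m$ of its terminals lie on a path of length at most $4mDL$ with ends among them. Add this path to $F$ and mark these terminals.

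Each step enlarges $Y$ and preserves the two conditions. Consider the final forest.

*Case 1: $|Y|\ge|X|/4$.* Walk along each component, and delete an edge whenever it would make the current subpath longer than $\Delta DL$. This leaves at most $|Y|/m+4|Y|/\Delta=O(DP)$ subpaths. Each subpath that has marked nodes is a router for them.

*Case 2: $|Y|<|X|/4$.* Since steps 1 and 3 do not apply, at least $|X|/2$ terminals lie outside $F$ and are not free. We use $F$ to build a better fan system for them.

Orient each component and delete the first edge of each segment. Then cut the remaining subpaths, as in Case 1, into *blocks* of length at most $L$. The blocks partition the nodes of $F$, and there are at most $(4D+1)|Y|\le2D|X|$ of them. Each block lies in a segment. Since step 2 does not apply, the leg of a terminal outside $F$ first meets $F$ in a given block with probability less than $2/r$.

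Choose one node of each block as its *hub*. Condition each leg on meeting $F$, stop it at its first node on $F$, and continue along the block to the hub. The new leg has length at most $2L$ and contains each node other than its start with probability at most $4/r$. It ends at a hub, so (4) holds with weight $4/r$ on each hub. This is an $(r/4,2L,P')$-fan system with $P'=8D|X|/r$.

Apply Proposition 2 to it with $\kappa=4\Delta$. Now $|Z|\le16\Delta DP'\le|X|/8$, so the sets $X_i$ contain at least $3|X|/8-|X|/8=|X|/4$ terminals. Their number is at most $4P'\le|X|/\Delta=O(DP)$, and the pairs $(V_i,X_i)$ are routers by Lemma 3. ■

### 3.4. Joining paths into a cycle

We first bound degrees by the nested matching argument of Pyber et al. [14].

**Lemma 4.** *A bipartite multigraph with $K$ vertices, $1\le K\le n$, and at least $\Delta\ell K$ edges has a subgraph with $K'\ge2$ vertices, maximum degree at most $\Delta$, and at least $\Delta K'/4$ edges.*

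**Proof.** Pass to a subgraph of minimum degree at least $\Delta\ell$, and let $A_0$ be its larger side. For $i=1,\dots,\Delta\ell$, choose a minimal non-empty $A_i\subseteq A_{i-1}$ that has at most $|A_i|$ neighbors in the current graph. Every vertex of $A_i$ still has an edge. By minimality and Hall's theorem, there is a perfect matching between $A_i$ and its neighborhood. Delete the edges of this matching.

The vertex sets of the matchings are nested, with sizes between $2$ and $n$. Divide the sequence into $\ell$ runs of $\Delta$ matchings. In some run the last vertex set is at least half as large as the first. Take the union of that run. ■

A multigraph is *ordered* if the edges at each vertex are linearly ordered. A cycle *encloses* an edge if both ends of the edge are on the cycle and, at each end, the edge lies weakly between the two cycle edges. Here two parallel edges count as a cycle.

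The next proposition is an ordered version of the many-chords problem of [5,8]. Its proof uses depth-first search as in [2]. Wang [19] uses a related search along short paths.

**Proposition 4.** *There is a constant $C_1$ with the following property. Let $\Delta\ge C_1\ell^3$. Let $H$ be a non-empty loopless ordered multigraph with at most $n$ vertices, maximum degree at most $\Delta$, and at least $\Delta|V(H)|/8$ edges. Then some cycle $c$ of $H$ encloses $\Omega(|c|\Delta/\ell^3)$ edges.*

**Proof.** Put
$$\beta=2^{-19},\qquad\gamma=\frac{\beta}{32\ell},\qquad q=\frac{\gamma^2}{12},\qquad\tau=\frac{q\Delta}{C_0\ell},$$
where $C_0$ is a large constant. Then $\tau=\Theta(\Delta/\ell^3)$. Choose $C_1$ so that $\tau\ge10$ and $\Delta\ge128$.

*Parallel edges.* Suppose two vertices are joined by at least $\tau$ edges. Represent each of these edges by the point whose coordinates are its positions in the two orders. If a point is outside the axis-parallel box spanned by the leftmost and rightmost points, then these two are both above it or both below it. It then lies in the box spanned by one of them and the lowest, respectively highest, point. So one of five boxes contains at least $\tau/5\ge2$ points, and the two points spanning it form the required cycle. From now on all multiplicities are less than $\tau$.

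*Removing separators.* Call a graph with $K$ vertices *linked* if every two sets of at least $\beta K$ vertices are joined by at least $\gamma K$ disjoint paths, one-vertex paths included. If a graph is not linked, Menger's theorem gives fewer than $\gamma K$ vertices whose removal leaves components with at most $(1-\beta)K$ vertices each. Apply this recursively to $H$.

Each vertex takes part in at most $2\ell/\beta$ splits, so at most $|V(H)|/16$ vertices are removed. Hence some linked subgraph $H'$ has $K$ vertices and at least $\Delta K/16$ edges. We work in $H'$, and note that $K\ge\Delta/(8\tau)$.

At each vertex, call the first $\lceil\Delta/128\rceil$ edges *entries* and the last $\lceil\Delta/128\rceil$ edges *exits* (all edges, if there are fewer). An edge is *inner* if it is neither an entry nor an exit at either end. There are at least $\Delta K/32$ inner edges.

*Sampling.* Put each vertex that has an inner edge into a set $T$, independently with probability $q$. Let $I$ be the number of inner edges with both ends in $T$. Consider the event
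$$|T|\le2qK,\quad\text{and every vertex has at most }2q\Delta\text{ edges to }T. \tag{7}$$
By the Chernoff bound, (7) fails with probability at most
$$e^{-qK/3}+ne^{-q\Delta/(3\tau)}\le(n+1)e^{-C_0\ell/24}\le q^2/128 .$$
The mean of $I$ is at least $q^2\Delta K/32$. We always have $I\le\Delta K/2$, and under (7) we have $I\le2q^2\Delta K$. So with probability bounded away from zero, (7) holds and $I\ge q^2\Delta K/64$. Fix such a set $T$ and put $b=qK/2048$. Then $b\ge1$ for large $C_0$, and $|T|\ge I/(q\Delta)\ge32b$.

A *link* from $u\in T$ to $v\in T$ is a path that leaves $u$ by an exit, reaches $v$ by an entry, and has at most $2/\gamma$ interior vertices.

**Claim 1.** *Let $U$ be a set of at most $\gamma K/2$ vertices. If $T_1,T_2\subseteq T$ are disjoint and each has at least $b$ vertices, then some link from $T_1$ to $T_2$ has no interior vertex in $U$.*

**Proof.** By (7), the exits of $T_1$ lead to at least $b(\Delta/128)/(2q\Delta)=\beta K$ vertices. The same holds for the entries of $T_2$. These two sets are joined by at least $\gamma K$ disjoint paths. At least $\gamma K/2$ of them avoid $U$, and one of those has at most $2/\gamma$ vertices. ■

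*The search.* Run depth-first search on $T$. Let $U$ consist of $T$ and the interiors of all links used so far. If a link whose interior avoids $U$ leads from the top of the stack to an unvisited vertex, use it and push that vertex. Otherwise pop the top vertex. If the stack is empty, push any unvisited vertex. Throughout,
$$|U|\le|T|(1+2/\gamma)\le6qK/\gamma=\gamma K/2 .$$

Since $U$ only grows, no available link leads from a popped vertex to an unvisited one. Stop when fewer than $b$ vertices are unvisited. By Claim 1, applied just before this last push, fewer than $b$ vertices have been popped. So the stack holds more than $|T|-2b$ vertices.

Claim 1 gives one more link, from the last $\lceil b\rceil$ stack vertices to the first $\lceil b\rceil$. It closes a cycle $c$ with $|c|\le|T|(1+2/\gamma)\le\gamma K/2$ that misses fewer than $4b$ vertices of $T$. At each of its vertices in $T$, the cycle uses an entry and an exit. It therefore encloses at least $I-4b\cdot2q\Delta\ge q^2\Delta K/128$ edges. Finally, $q^2/\gamma=\Theta(\ell^{-3})$. ■

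### 3.5. Constructing the cover

A *detour* for an edge $e$ is a path between its ends in $G-e$.

**Proposition 5.** *Let $W\subseteq E$ have $M\ge1$ edges. Suppose each $e\in W$ has a random detour that contains each node outside $e$ with probability at most $1/r$ and each edge $f$ with probability at most $u_f$. Let $\Delta$ be an integer with $C_1\ell^3\le\Delta\le r/(2^{12}D^2)$. Then some cycle covers at least one edge of $W$, and its length per covered edge of $W$ is*
$$O\big(\Delta\ell^{10}\,h\cdot u+\ell^3h\langle W\rangle/\Delta\big)\big/M. \tag{8}$$

**Proof.** Put $L=C_2\Delta\ell^5\,h\cdot u/M$ for a large constant $C_2$. Obtain $G^*$ by subdividing every edge once. Each half of $f$ has length $h_f/2$ and inherits $u_f$. Since $G$ is simple, every edge of a detour for $e$ has an end outside $e$. So the bound $1/r$ also holds at the new nodes.

Suppose the ends of some edge of $W$ are $(2,DL)$-close in $G^*$. They are not adjacent in $G^*$, so an integral minimum cost flow of value two gives a cycle through them of length at most $2DL$. This satisfies (8). We may therefore assume that there is no such edge. Then each detour is longer than $L$ with probability more than $1/2$, since otherwise conditioning on the short outcomes would show closeness. In particular $h\cdot u>0$, and so $L>0$.

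*The fan system.* Let $W_0$ be the set of edges of $W$ of length at most $2h\langle W\rangle/M$, so that $|W_0|\ge M/2$. The terminals are the ends of these edges. For each terminal $x$, take the detour of one incident edge of $W_0$, conditioned on being longer than $L$. Let $Q_x$ be its longest initial part from $x$ of length at most $L$. This part does not reach the other end of the detour.

If $Q_x\subseteq A$, then the detour edges with an end in $A$ have total length more than $L$. By Markov's inequality, (4) holds in $G^*$ with $\nu_v=(2/L)\sum_{f\ni v}h_fu_f$. We obtain an $(r/2,L,P)$-fan system with $P=4\,h\cdot u/L$.

*Separating the ends.* Apply Proposition 2 with $\kappa=2$, weighting each terminal by its degree in $W_0$. By (a), at least $M/4$ edges of $W_0$ have both ends in $Z\cup\bigcup X_i$. By (b), none has both ends in the same $X_i$. Color each set $X_i$ and each node of $Z$ red or blue so that at least $M/8$ of these edges have ends of different colors. Keep only those edges.

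*Choosing routers.* Sort the red terminals outside $Z$ that have kept edges into $\ell$ classes, such that within a class the numbers of kept edges differ by less than a factor of two. Take the class that meets the most kept edges. By (c), it has an $(r/4,L,4P)$-fan system within the union of the red sets $V_i$. Apply Proposition 3 there, and keep only the edges whose red end is served or lies in $Z$. At least a $1/(8\ell)$ fraction remains. If all red ends lie in $Z$, this step is not needed. Then do the same for blue.

We now have disjoint routers and at least $M/(512\ell^2)$ edges. They define a bipartite multigraph whose vertices are the routers and the nodes of $Z$. It has at most $n$ vertices, and also at most $O(DP)=O(M/(C_2\Delta\ell^3))$ vertices. For large $C_2$, Lemma 4 applies. It selects $K'$ vertices and a set $W'$ of at least $\Delta K'/4$ edges, with maximum degree at most $\Delta$.

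*Forming the cycle.* In each selected router, take a path of length at most $8\Delta DL$ through the ends of $W'$ that it serves. Trim the path so that it starts and ends at such nodes, and regard it as a path of $G$. Make each selected node of $Z$ a one-node path. If such a node lies on a router path, delete it from that path.

This leaves at most $2K'$ disjoint paths. Each meets at most $\Delta$ edges of $W'$, and every edge of $W'$ joins two different paths. Let $H$ have these paths as vertices and $W'$ as edges. Order the edges at each path by the positions of their ends, breaking ties arbitrarily.

Proposition 4 gives a cycle $c$ of $H$. Replace each of its vertices by the subpath between its two cycle edges. The result is a cycle of $G$, with at least three edges because $G$ is simple. It covers the $\Omega(|c|\Delta/\ell^3)$ enclosed edges, and its length is at most $|c|(8\Delta DL+2h\langle W\rangle/M)$. This gives (8). ■

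**Proof of Theorem 1.** Let $\Delta=\lfloor t/(2^{13}D^2)\rfloor$. If $\Delta<C_1\ell^3$, then $t=O(\ell^7)$ and Proposition 1 gives (3). Otherwise $\Delta=\Theta(t/\ell^4)$. Fix $h\ge0$.

For each edge $e$ with $w_e>0$, decompose its restoration flow into at most $|E|\le n^2/2$ paths. Discard those carrying less than $w_e/n^2$, which loses at most half of the flow. Normalizing the rest gives a random detour with node probabilities at most $2/r$. It uses edge $f$ with probability at most $2s_f/w_e$, and not at all if $s_f<w_e/n^2$.

For $j\in\mathbb Z$, let $W_j=\{e:2^{j-1}<w_e\le2^j\}$. Let $u^j_f$ be the largest probability with which the detour of an edge of $W_j$ uses $f$, or zero if $W_j$ is empty. Then $2^ju^j_f\le\min\{2^j,4s_f\}$, and $u^j_f=0$ if $2^j\ge2n^2s_f$. Hence
$$\sum_j2^ju^j_f=O(\ell)\,s_f. \tag{9}$$

Cover $W_j$ greedily, by repeatedly applying Proposition 5, with $r/2$ in place of $r$, to its uncovered edges. Summing (8) gives a harmonic series, so the cycles have total length
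$$O\big(\Delta\ell^{11}\,h\cdot u^j+\ell^4h\langle W_j\rangle/\Delta\big).$$
Give each of these cycles weight $2^j$. By (9), the resulting cover of $w$ has
$$h\cdot\sigma=O\big(\Delta\ell^{12}\,h\cdot s+\ell^4\,h\cdot w/\Delta\big)=O(\ell^8)\,(t\,h\cdot s+h\cdot w/t). \tag{10}$$

The vectors that dominate the slack of some cover form an upward closed polyhedron. If the right-hand side of (3) were outside it, a separating vector $h\ge0$ would contradict (10). This proves (3).

It remains to check the running time. Every leg and detour has polynomial support. Testing closeness and finding $\zeta$ are linear programs, and the minimal sets in Lemma 4 are found by submodular minimization. The inequalities of Lemma 1 are separated by minimum cuts, so the decomposition in Proposition 1 takes polynomial time [9]. The sampling in Proposition 4 succeeds after a constant expected number of trials. All other steps are flow computations or greedy procedures. ■

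### 3.6. The special case of equal costs

**Proof of Theorem 3.** Define $W_j$ as above, and let $N_j$ be the set of ends of its edges. The spare capacity at a node $v$ is at least the largest load at $v$. Therefore
$$\sum_j2^j|N_j|\le4\sum_v\max_{e\ni v}w_e\le8\,s\langle E\rangle. \tag{11}$$

Suppose $M$ edges of $W_j$ are uncovered and $\Delta:=\lfloor M/(2\ell|N_j|)\rfloor\ge C_1\ell^3$. Take a bipartite subgraph with at least half of these edges. Apply Lemma 4, and then Proposition 4 with arbitrary orders. This gives a cycle with $O(\ell^4|N_j|/M)$ edges per newly covered edge. Repeating it covers all but $O(\ell^4|N_j|)$ edges of $W_j$, by cycles with $O(\ell^5|N_j|)$ edges in total.

Give these cycles weight $2^j$. By (11), their total slack over all $j$ is $O(\ell^5)s\langle E\rangle$, and the uncovered edges have total load $O(\ell^4)s\langle E\rangle$. Cover those edges by Proposition 1. ■

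The slack of any cover is a $1$-diverse protection. Hence Theorem 3 gives an $O(\log^5n)$-approximation algorithm for the cover of minimum total slack.

## 4. Lower bounds

### 4.1. The instances

Take node sets $A,B$ of size $K$ and hub sets $A',B'$ of size $r$. There are three kinds of edges:

- the *rungs* $R$, of cost $1$, form a bipartite graph between $A$ and $B$;
- the *spokes*, of cost $\theta$, join all of $A$ to all of $A'$, and all of $B$ to all of $B'$;
- the *trunks*, of cost $2$, form a perfect matching between $A'$ and $B'$.

There is one unit of demand in each direction between the ends of each rung. All demands cross the partition $(A\cup A',B\cup B')$. So direct routing is an optimal unprotected design, with $h\cdot w=|R|$. Capacity $1/r$ on every spoke and trunk is an $r$-diverse protection of cost $2K\theta+2$.

**Proposition 6.** *Suppose every cycle $c$ covers at most $\Gamma h\langle c\rangle$ rungs, where $\Gamma\ge1$. Then every solution of SNP has $h\cdot x\ge(1+1/(2\Gamma))|R|$.*

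**Proof.** Let $\varphi$ be the total flow on the arcs of the rungs. Summing (1) over these arcs gives
$$\sum_cz_ch\langle c\rangle\ge\varphi/(2\Gamma). \tag{12}$$
The trunks carry at least $2|R|-\varphi$. Multiplying (2) by the costs and summing over all arcs gives
$$2\,h\cdot x\ge\varphi+2\max\{0,2|R|-\varphi\}+\varphi/(2\Gamma).$$
The right-hand side is smallest at $\varphi=2|R|$. ■

**Proposition 7.** *Let $m$ be a positive integer, $\theta=1/m$ and $K=2^{13}m^2r^4$. The rungs can be chosen so that $mK-m^2\le|R|\le mK$ and every cycle $c$ covers at most $2m\,h\langle c\rangle$ rungs.*

**Proof.** Let $R$ be the union of $m$ independent uniformly random perfect matchings. Two of them share one edge in expectation. So $|R|\ge mK-m^2$ with probability more than $1/2$. The probability that some set of $j\le4r$ nodes spans at least $2j$ rungs is at most
$$\sum_{j=1}^{4r}(2K)^j\,j^{4j}\Big(\frac{2m}{K}\Big)^{2j}\le\sum_{j\ge1}4^{-j}=\frac13 .$$
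Fix an $R$ that has the required size and no such set.

Let the cycle $c$ have $j$ nodes in $A\cup B$. If $j\le4r$, then $c$ covers at most $2j$ rungs and has length at least $j/m$. If $j>4r$, then $c$ has at most $4r$ spokes, and hence at least $j-2r\ge j/2$ rungs. Its length is then at least $j/2$, and it covers at most $mj/2$ rungs. ■

### 4.2. Results

**Proof of Theorem 2.** We give one instance for each term of the maximum.

For the first term, apply Proposition 7 with $m=\lceil\sqrt{3/\mu}\,\rceil\le3/\sqrt\mu$. The protection has redundancy at most
$$\frac{2K/m+2}{mK-m^2}\le\frac3{m^2}\le\mu .$$
Proposition 6 with $\Gamma=2m$ gives a relative excess of at least $1/(4m)\ge\sqrt\mu/12$.

For the second term, let $R$ be a perfect matching, $\theta=0$ and $K=\lceil2/\mu\rceil$. The protection has redundancy $2/K\le\mu$. Each node of $A$ on a cycle uses a spoke, so a cycle covers at most $2r$ rungs. A cycle that covers a rung crosses the partition twice, and so has length at least two. Proposition 6 applies with $\Gamma=r$. ■

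**Proof of Corollary 2.** In a $k$-connected graph, every edge has $k-1$ internally disjoint detours. So $s\equiv1/(k-1)$ is a $(k-1)$-diverse protection of the unit load. Apply Theorem 1 with $t=\sqrt{k-1}$.

For the lower bound, take the graph of Proposition 7 with $r=k$ and $m=\lceil\sqrt k\,\rceil$. After fewer than $k$ nodes are deleted, some trunk remains, and every remaining node reaches it along spokes. Hence the graph is $k$-connected.

With unit flow on every arc, $\varphi=2|R|\ge mK$, and (12) gives $\sum_cz_ch\langle c\rangle\ge K/4$. The total cost of all arcs is at most $2(mK+2Kk/m+2k)\le8mK$. So some arc carries slack at least $1/(32m)$. ■

**Remark 2.** After all demands are multiplied by $r$, the mesh designs in Theorem 2 are integral and feasible for GNP. They therefore satisfy every capacity inequality that is valid for GNP, including the survivable partition and survivable subset-Q inequalities in [1]. These inequalities cannot detect the gap. Although SNP and GNP have the same single-partition requirement in [1], the ratio of their spare costs is unbounded.

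## 5. Concluding remarks

Up to a polylogarithmic factor, the worst-case redundancy of p-cycles is $\sqrt\mu+1/r$ when an $r$-diverse mesh has redundancy $\mu\le1$. The term $1/r$ arises because a simple cycle passes through each hub only once. The square root arises from balancing the cost of reaching the ends of chords against the cost of traversing loaded edges.

The upper bounds are asymptotic. We have not optimized the constants or the powers of $\log n$, and Theorem 1 improves on Proposition 1 only for very large networks. By Remark 1 some dependence on $n$ is unavoidable, and it remains open whether a factor of inverse-Ackermann type suffices. It also remains open whether a similar law holds for integral capacities when loads are small relative to the capacity unit.
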